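# A characterization of multiobjective fractional programming by symmetric duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector optimization problems that can be dualized in both directions. The primal and the dual are programs over convex sets, linked by constraints that are affine in each variable. Their objectives map onto $R^k$ and are continuous on segments. We prove that weak duality and a bounded duality gap in both directions force the ordering cone to be simplicial and, for $k\geqq2$, exclude every convex objective. Suppose further that the gap is zero, that the two programs have the same nonsatiated objective, and that the linking constraints are skew-symmetric. We prove that the objective is then a vector of $k$ ratios of affine functions with independent denominators, up to increasing rescalings of its components. The standard fractional program does have such a duality, without a common weight vector. For $k\geqq2$ this duality is unique, up to $k$ positive constants, among all inclusion-reversing bijections of closed convex cones.

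**Mathematics Subject Classification (2020)** 90C29; 90C32; 90C46.

**Keywords:** Symmetric duality, multiobjective fractional programming, ordering cone, polarity.

## Introduction

A dual pair is called symmetric when dualizing twice returns the original program. Dorn [1] constructed such a pair for quadratic programs, Dantzig et al. [2] for nonlinear programs, and Mond and Weir [3] gave a pair whose members share one objective. Weir and Mond [4] treated several objectives, and Suneja et al. [5] treated general cones. Symmetric fractional programs begin with Chandra et al. [6], and their multiobjective versions were studied by Yang et al. [7]. Ying [8] combined these with the higher-order models of Chen [9]. Recent second-order results can be found in [10].

The multiobjective theory is less complete than the scalar one. In [8], as in earlier work, weak duality compares only points that carry the same weight vector $\lambda$. Strong duality fixes $\lambda$ and assumes nonsingularity, definiteness and linear independence conditions. Other approaches to vector duality give up some part of the symmetry. Gale et al. [11] optimize a matrix that the feasible point does not determine. Jahn's dual [12] has a nonconvex feasible set in general. Geometric duality [13, 14] changes the ordering cone, and Hamel [15] passes to set-valued objectives. This leaves a basic question: which vector problems have a dual of their own kind, valid in both directions and with no shared parameter?

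We answer this question in the framework of Definition 2.1, which contains Fenchel duality and allows variables of any dimension. There are three main results.

1. A dual pair, even one with only a bounded gap, exists if and only if the ordering cone is simplicial. For $k\geqq2$ its primal objective is never convex (Theorem 4.1).
2. A dual pair with zero gap, a common nonsatiated objective and a skew-symmetric coupling is a pair of multiobjective fractional programs (Theorem 4.2). Skew-symmetry is automatic if the domain is relatively open and the dual attains the primal value (Proposition 4.3).
3. For $k\geqq2$, the standard fractional program has essentially one duality that reverses inclusion of closed convex cones (Theorem 4.4).

Thus, in this framework, the multiobjective fractional programs studied in [7, 8] are the only possible symmetric class.

The model for these results is the characterization of the Legendre transform by Artstein-Avidan and Milman [16], and of polarity by Böröczky and Schneider [17] and Schneider [18]. Those theorems start from a given class and find its dualities. Here the objective and the order are also unknown. For $k=1$, Theorem 4.2 is essentially Fishburn's theorem [19] that a transitive skew-symmetric bilinear preference is a weighted utility in the sense of Chew [20]. We use extreme rays of the dual cone as Benoist et al. [21] do. To our knowledge the three results are new for $k\geqq2$.

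## Preliminaries

Let $Q\subset R^k$ be a closed convex pointed cone with nonempty interior, and let $Q^*$ be its dual cone. We write

$$S\leqq T \iff T-S\in Q,\qquad S<T\iff T-S\in\operatorname{int}Q .$$

The cone is *simplicial* if it is the image of $R^k_+$ under a linear isomorphism. This holds exactly when $Q^*$ has only $k$ extreme rays. The unit vectors of $R^k$ are $e^1,\dots,e^k$.

Let $\Omega$ and $\Omega'$ be convex subsets of real vector spaces. An *objective* is a map from such a set onto $R^k$ that is continuous on every segment. An objective $\Phi$ is *nonsatiated* if each $z$ is an endpoint of a segment on the rest of which $\Phi<\Phi(z)$, and of another on the rest of which $\Phi>\Phi(z)$.

A *coupling* is a function $c:\Omega\times\Omega'\to R$ that is affine in each variable. For $X\subset\Omega$ and $Y\subset\Omega'$ put

$$X'=\{\xi\in\Omega' : c(z,\xi)\geqq0\ \ \forall z\in X\},\qquad Y'=\{z\in\Omega : c(z,\xi)\geqq0\ \ \forall \xi\in Y\}.$$

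Given objectives $\Phi$ on $\Omega$ and $\Psi$ on $\Omega'$, the dual of minimizing $\Phi$ over $X$ is maximizing $\Psi$ over $X'$. The dual of maximizing $\Psi$ over $Y$ is minimizing $\Phi$ over $Y'$.

**Definition 2.1.** Let $d\in Q$. The triple $(\Phi,\Psi,c)$ is a *dual pair with gap $d$* if the following hold for all nonempty polytopes $X\subset\Omega$, $Y\subset\Omega'$ and all $S\in R^k$.

(D1) *Weak duality.* No $z\in X$ and $\xi\in X'$ satisfy $\Phi(z)<\Psi(\xi)$.

(D2) *Strong duality.* Some $z\in X$ has $\Phi(z)\leqq S+d$, or some $\xi\in X'$ has $\Psi(\xi)\geqq S$.

(D3) *Converse duality.* Some $\xi\in Y$ has $\Psi(\xi)\geqq S-d$, or some $z\in Y'$ has $\Phi(z)\leqq S$.

Condition (D1) says that $\Phi(z)<\Psi(\xi)$ implies $c(z,\xi)<0$. A pair with gap $d$ also has every larger gap. The definition is unchanged if we exchange the two variables and replace $(\Phi,\Psi)$ by $(-\Psi,-\Phi)$. Our necessity proofs use only one-point sets $X$ and $Y$.

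**Example 2.1.** Let $k=1$, and let $h$ be a convex function on $R^n$ such that $h$ and its conjugate $h^*$ are finite. Put

$$\Phi(x,t)=t+h(x),\qquad \Psi(y,u)=u-h^*(y),\qquad c=t-u+x^Ty .$$

Fenchel's duality theorem shows that this is a dual pair with zero gap. So every such $h$ gives a pair in the scalar case.

For a dual pair write

$$C_S=\{z:\Phi(z)\leqq S\},\qquad D_S=\{\xi:\Psi(\xi)\geqq S\}.$$

**Lemma 2.1.** Let $(\Phi,\Psi,c)$ be a dual pair with gap $d$.

(a) If $c(z,\cdot)\leqq0$ on $D_S$, then $\Phi(z)\leqq S+d$.

(b) If $c(\cdot,\xi)\leqq0$ on $C_S$, then $\Psi(\xi)\geqq S-d$.

(c) If $d\in\operatorname{int}Q$, then $\operatorname{conv}C_S\subset C_{S+2d}$ and $\operatorname{conv}D_S\subset D_{S-2d}$.

**Proof.** Choose $y$ with $\Phi(y)<S$. By (D1), $c(y,\cdot)<0$ on $D_S$. Under the hypothesis of (a), the same is true of $z_t=(1-t)z+ty$ for $0<t\leqq1$. Condition (D2) for $X=\{z_t\}$ gives $\Phi(z_t)\leqq S+d$. Letting $t\to0$ proves (a), and (b) follows by symmetry.

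If $z\in\operatorname{conv}C_S$, then $c(z,\cdot)<0$ on $D_{S+d}$ by (D1), so (a) gives $z\in C_{S+2d}$. The other inclusion is symmetric. □

The next lemma is a standard property of extreme rays (compare [21]).

**Lemma 2.2.** Let $\lambda$ generate an extreme ray of $Q^*$, let $\Sigma\subset R^k$ be nonempty and compact, and let $\varepsilon>0$. There is $T$ such that $T\geqq S$ for all $S\in\Sigma$ and $\lambda^TT<\max_{S\in\Sigma}\lambda^TS+\varepsilon$.

**Proof.** For a finite set $\{S^r\}$, conic duality under Slater's condition gives

$$\inf\{\lambda^TT: T\geqq S^r\ \forall r\}=\max\Big\{\sum_r(\lambda^r)^TS^r:\lambda^r\in Q^*,\ \sum_r\lambda^r=\lambda\Big\}.$$

Each $\lambda^r$ is a nonnegative multiple of $\lambda$, so the value is $\max_r\lambda^TS^r$. For compact $\Sigma$, take a small $q\in\operatorname{int}Q$ and cover $\Sigma$ by finitely many sets $S^r+q-\operatorname{int}Q$ with $S^r\in\Sigma$. Then apply the finite case to the points $S^r+q$. □

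The last lemma shows that an affine coupling is forced in finite dimensions by inclusion reversal alone. It is known [18], and we include the short proof.

**Lemma 2.3.** Let $n\geqq3$, and let $\tau$ be a bijection of the closed convex cones of $R^n$ such that $K\subset L$ if and only if $\tau K\supset\tau L$. There is a nondegenerate bilinear form $c$ with

$$\tau K=\{\xi: c(z,\xi)\geqq0\ \ \forall z\in K\},\qquad \tau^{-1}L=\{z: c(z,\xi)\geqq0\ \ \forall \xi\in L\}.$$

**Proof.** The map $\sigma K=(\tau K)^*$ is an order automorphism, so it permutes the rays. Two distinct rays are opposite exactly when the cone they generate contains no third ray. Hence $\sigma(-K)=-\sigma K$, and $\sigma$ permutes the subspaces.

By the fundamental theorem of projective geometry, $\sigma$ agrees on subspaces with a linear isomorphism $A$. Thus $\sigma(R_+z)=\epsilon(z)R_+Az$ with $\epsilon(z)=\pm1$. For independent $z_1,z_2$, the inclusion

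$$\sigma(R_+(z_1+z_2))\subset\sigma(R_+z_1)+\sigma(R_+z_2)$$

forces $\epsilon(z_1)=\epsilon(z_2)$. So $\epsilon$ is constant, and we may assume $\epsilon=1$. Take $c(z,\xi)=\xi^TAz$. The formula for $\tau^{-1}$ is the bipolar theorem. □

## The symmetric fractional pair

In this section $Q=R^k_+$. Let

$$\Omega_k=\{(a,b)\in R^k\times R^k:b>0\},\qquad r(a,b)=(a_1/b_1,\dots,a_k/b_k).$$

For $z=(a,b)$ and $\xi=(a',b')$ define

$$\omega(z,\xi)=\sum_{i=1}^k(a_ib_i'-b_ia_i')=\sum_{i=1}^kb_ib_i'\big(r_i(z)-r_i(\xi)\big).\tag{1}$$

For a nonempty compact convex set $X\subset\Omega_k$, consider the following programs.

**(MFP)** Minimize $r(z)$ subject to $z\in X$.

**(MFD)** Maximize $r(\xi)$ subject to $\xi\in\Omega_k$ and $\omega(z,\xi)\geqq0$ for all $z\in X$.

Both optimize $k$ ratios over a convex set. The substitution $a\mapsto-a$ exchanges minimization with maximization and changes the sign of $\omega$. On closed convex cones of $R^{2k}$, dualizing twice returns the original cone.

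In the variables $\lambda=b'$ and $W=r(\xi)$, the next theorem is a form of familiar parametric duality (see [22]). We need it for the sufficiency parts of our results.

**Theorem 3.1.**

(a) (*Weak duality*) If $z$ and $\xi$ are feasible and $r(z)\leqq r(\xi)$, then $r(z)=r(\xi)$.

(b) (*Strong duality*) Every $S\notin r(X)+R^k_+$ is the value of a feasible point of (MFD). If $\bar z$ is properly efficient for (MFP), then $r(\bar z)$ is the value of an efficient point of (MFD).

(c) (*Converse duality*) Every efficient value of (MFD) is an efficient value of (MFP).

Moreover, $(r,r,\omega)$ is a dual pair with zero gap.

**Proof.** Part (a) follows from (1).

For (b), put $h_i(a,b)=a_i-S_ib_i$. If $S\notin r(X)+R^k_+$, the compact convex set $h(X)$ misses $-R^k_+$. So some $b'\geqq0$ has $b'^Th>0$ on $X$, and by compactness we may take $b'>0$. With $a_i'=S_ib_i'$, the point $(a',b')$ is feasible and has value $S$.

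Now let $S=r(\bar z)$ with $\bar z$ properly efficient. Since $h_i=b_i(r_i-S_i)$ and the quotients $b_i/b_j$ are bounded on $X$, the point $\bar z$ is properly efficient for the linear map $h$. By Geoffrion's theorem [23], it minimizes $b'^Th$ on $X$ for some $b'>0$. The same construction gives a feasible point of value $S$, which is efficient by (a).

For (c), let $W$ be an efficient dual value. The set $r(X)+R^k_+$ is closed. If it did not contain $W$, part (b) would give a dual value larger than $W$. So $r(z)\leqq W$ for some $z\in X$. By (a), equality holds and $z$ is efficient.

Finally, (a) and (b) give (D1) and (D2), and the substitution $a\mapsto-a$ gives (D3). □

## Characterization of symmetric duality

**Theorem 4.1** (*The ordering cone*). Let $(\Phi,\Psi,c)$ be a dual pair with some gap $d\in Q$. Then $Q$ is simplicial. If $k\geqq2$, then $\Phi$ is not $Q$-convex and $\Psi$ is not $Q$-concave. Conversely, every simplicial cone admits a dual pair with zero gap.

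**Proof.** The converse follows from Theorem 3.1 by a linear change of coordinates.

For the other assertions we may assume $d\in\operatorname{int}Q$. Call $\lambda$ *extreme* if it generates an extreme ray of $Q^*$ and $\lambda^Td=1$. Distinct extreme vectors are not proportional. Lemmas 2.1(c) and 2.2 show that, for extreme $\lambda$ and all finite convex combinations,

$$\lambda^T\Phi\Big(\sum_j\theta_jz_j\Big)\leqq\max_j\lambda^T\Phi(z_j)+2,\qquad \lambda^T\Psi\Big(\sum_j\theta_j\xi_j\Big)\geqq\min_j\lambda^T\Psi(\xi_j)-2.\tag{2}$$

Suppose that $Q$ is not simplicial. Then there are linearly independent extreme vectors $\lambda_1,\dots,\lambda_k$ and a further extreme vector $\mu$. We first construct a convex set on which $\Phi$ is bounded, and then use $\mu$ to obtain a contradiction.

For $S\leqq0$ put $\rho(S)=\max_j(-\lambda_j^TS)$. The sets

$$\Sigma_j=\{S\leqq0:\ \rho(S)=-\lambda_j^TS=7\}$$

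are compact. Choose $P_j$ with $\lambda_j^TP_j=-6$ and $\mu^TP_j=0$. Lemma 2.2, applied to $(\Sigma_j+d)\cup\{P_j\}$, gives $T_j$ such that

$$T_j\geqq S+d\quad(S\in\Sigma_j),\qquad \mu^TT_j\geqq0,\qquad \lambda_j^TT_j<-5 .$$

Fix $z$ with $\Phi(z)=-4d$. Since $\lambda_j^T(T_j+d)<-4$, we have $\Phi(z)\not\leqq T_j+d$. By Lemma 2.1(a), there is $\xi_j\in D_{T_j}$ with $c(z,\xi_j)>0$. Let

$$G=\{y\in\operatorname{conv}C_{-2d}:\ c(y,\xi_j)>0,\ j=1,\dots,k\}.$$

This set is convex and contains $z$, and $\Phi\leqq0$ on it by Lemma 2.1(c). If $y\in G$ had $\Phi(y)\in\Sigma_j$, then $\Phi(y)<\Psi(\xi_j)$, contrary to (D1). So $\rho\circ\Phi$ omits the value $7$ on $G$. Since $\rho(\Phi(z))=4$, continuity on segments gives $\rho\circ\Phi<7$ on $G$. Therefore $\Phi(G)$ is bounded.

Choose $M$ with $\mu^T\Phi>-M+2$ on $G$, and put

$$H=\operatorname{conv}\{y\in C_{-2d}:\ \mu^T\Phi(y)\leqq-M\}.$$

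By (2), the nonempty convex set $H$ misses $G$. So its image under $y\mapsto(c(y,\xi_j))_j$ misses the open positive orthant. Separation gives $\xi\in\operatorname{conv}\{\xi_1,\dots,\xi_k\}$ with $c(\cdot,\xi)\leqq0$ on $H$.

Let $\nu\ne\mu$ be extreme and let $\varepsilon>0$. Choose $P$ with $\nu^TP=0$ and $\mu^TP=M$. Lemma 2.2, applied to $\nu$ and $\{0,P\}$, gives $T\geqq0$ with $\mu^TT\geqq M$ and $\nu^TT<\varepsilon$. Then $C_{-2d-T}\subset H$, and Lemma 2.1(b) gives $\Psi(\xi)\geqq-3d-T$. Letting $\varepsilon\to0$, we obtain $\nu^T\Psi(\xi)\geqq-3$. Also $\mu^T\Psi(\xi)\geqq-2$ by (2).

The extreme vectors generate $Q^*$, so $\Psi(\xi)\geqq-3d>\Phi(z)$. By (D1), $c(z,\xi)<0$. But $c(z,\xi_j)>0$ for every $j$. This contradiction shows that $Q$ is simplicial.

Now take $Q=R^k_+$ and $k\geqq2$, and fix $\xi$ with $\Psi(\xi)=0$. Let $S^j$ have $j$th coordinate $2d_j$ and all other coordinates $-L$. By (D3), there is $z_j$ with $\Phi(z_j)\leqq S^j$ and $c(z_j,\xi)\geqq0$. The barycenter $\bar z$ of these points has $c(\bar z,\xi)\geqq0$. If $\Phi$ were $Q$-convex, then $\Phi(\bar z)<0$ for large $L$, contrary to (D1). The assertion about $\Psi$ follows by symmetry. □

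A coupling on $\Omega\times\Omega$ is *skew-symmetric* if $c(z,\xi)=-c(\xi,z)$. Equivalently, $c(z,z)=0$ for all $z$. Each point is then feasible for the dual of its own one-point program, just as the strong duality theorem of [8] returns the primal point as a dual solution.

**Theorem 4.2** (*The objective*). Let $\Phi$ be a nonsatiated objective on $\Omega$, and let $c$ be a skew-symmetric coupling. Then $(\Phi,\Phi,c)$ is a dual pair with zero gap if and only if the following holds. In suitable linear coordinates $Q=R^k_+$, and there are affine functions $f_i,g_i$ on $\Omega$, open intervals $I_i$ and increasing homeomorphisms $\varphi_i:I_i\to R$ such that

(i) $g_i>0$, $f_i/g_i$ takes values in $I_i$, and $\Phi_i=\varphi_i(f_i/g_i)$ for $i=1,\dots,k$;

(ii) $c(z,\xi)=\sum_{i=1}^k\big(f_i(z)g_i(\xi)-g_i(z)f_i(\xi)\big)$;

(iii) every $(a,b)\in\Omega_k$ with $a_i/b_i\in I_i$ for all $i$ is a positive multiple of $(f(z),g(z))$ for some $z\in\Omega$.

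**Proof.** Assume (i)–(iii). Condition (D1) follows from (1). For (D2), apply Theorem 3.1(b) to the image of $X$ under $(f,g)$ and to the target $(\varphi_i^{-1}(S_i))_i$. Then use (iii) to lift the dual point to $\Omega$. Condition (D3) is symmetric.

Conversely, assume that $(\Phi,\Phi,c)$ is a dual pair with zero gap. By Theorem 4.1 we may take $Q=R^k_+$. Replace $\Omega$ by the cone $\{t(z,1):t>0,\ z\in\Omega\}$, and let $V$ be its linear span. Extend $\Phi$ to be constant on rays, and extend $c$ to a skew-symmetric bilinear form on $V$. The map $t\mapsto\Phi(z+t\xi)$ is continuous on $[0,\infty)$ and tends to $\Phi(\xi)$ as $t\to\infty$.

We use three facts:

$$\Phi(z)\leqq\Phi(\xi)\ \Longrightarrow\ c(z,\xi)\leqq0;\tag{3}$$

$$\Phi(z)\not\leqq S\ \Longrightarrow\ c(z,\xi)>0\ \text{ for some }\xi\in D_S;\tag{4}$$

$$\min\{\Phi_i(z),\Phi_i(\xi)\}\leqq\Phi_i(z+\xi)\leqq\max\{\Phi_i(z),\Phi_i(\xi)\}.\tag{5}$$

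For (3), approach $z$ along a segment on which $\Phi<\Phi(z)$ and use (D1). Statement (4) is Lemma 2.1(a). By (3) and Lemma 2.1(a),(b), the sets $C_S$ and $D_S$ are convex, which gives (5).

Consequently each fiber $F_S=\Phi^{-1}(S)$ is a nonempty convex cone. By (3) and skew-symmetry, $c$ vanishes on $E_S\times E_S$, where $E_S=F_S-F_S$.

*Step 1: strict weak duality.* We claim that

$$\Phi(z)\leqq\Phi(\xi),\quad \Phi(z)\ne\Phi(\xi)\ \Longrightarrow\ c(z,\xi)<0.\tag{6}$$

Let $\Phi_i(z)<\Phi_i(\xi)$. By (4), there is $\eta$ with $\Phi(\eta)\geqq\Phi(z)-e^i$ and $c(z,\eta)>0$. For large $t$ we have $\Phi(\eta+t\xi)\geqq\Phi(z)$, by continuity in coordinate $i$ and by (5) in the others. So $c(z,\eta)+tc(z,\xi)\leqq0$, which proves (6).

*Step 2: level sets lie in hyperplanes.* Fix $S$. Choose $p_i,m_i\in\Omega$ with values $S+e^i$ and $S-e^i$. By continuity and (5), we can scale $m_i$ so that $p_i+m_i\in F_S$. We claim that the classes of $p_1,\dots,p_k$ form a basis of $V/E_S$.

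Given $z\in\Omega$, treat the indices in any order. At index $i$, add a nonnegative multiple of $p_i$ or $m_i$ that brings $\Phi_i$ to $S_i$. By (5), coordinates already treated do not change. The process ends in $F_S$. Since $m_i\equiv-p_i$ modulo $E_S$, the classes span.

A nontrivial dependence could be written as

$$\sum_{i\in I}\beta_ip_i+q=\sum_{j\in J}\beta_jp_j+q',$$

where $I\ne\emptyset$, $I\cap J=\emptyset$, all $\beta$'s are positive, and $q,q'\in F_S$. By (5), the left side has $\Phi_l=S_l$ for $l\notin I$, and the right side has $\Phi_l=S_l$ for $l\notin J$. So this point lies in $F_S$. Pairing it with $q$ gives $\sum_{i\in I}\beta_ic(p_i,q)=0$, contrary to (6). This proves the claim.

Let $\ell_i$ be the coordinate functional of $p_i$. Treating index $i$ first in the process above shows that

$$\operatorname{sign}\ell_i(z)=\operatorname{sign}(\Phi_i(z)-S_i)\qquad(z\in\Omega).\tag{7}$$

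It also shows that $V$ is spanned by $p_i$ and the level set $\{\Phi_i=S_i\}$. So this level set spans $\ker\ell_i$, and $\ell_i$ depends only on $i$ and $S_i$, up to a positive factor.

Fix one such functional $\ell_{i,s}$ for each $i$ and each $s\in R$. For each $S$, rescale so that $\ell_{i,S_i}(p_i)=1$ and $\ell_{i,S_i}(m_i)=-1$.

*Step 3: all positive weights occur.* For $\xi\in E_S$, the functional $c(\cdot,\xi)$ vanishes on $E_S$. Hence

$$c(\cdot,\xi)=\sum_{i=1}^k\gamma_i^S(\xi)\,\ell_{i,S_i},\qquad \gamma_i^S(\xi)=c(p_i,\xi).\tag{8}$$

By (6), $\gamma^S>0$ on $F_S$. We claim that

$$\gamma^S(F_S)=\operatorname{int}R^k_+ .\tag{9}$$

The left side is a convex cone, so it suffices to show that it is dense in $R^k_+$. If it is not, there is $\alpha\in R^k$ with a positive coordinate such that $\alpha^T\gamma^S\leqq0$ on $F_S$. Fix $q\in F_S$ and put

$$z=Mq+\sum_{\alpha_j>0}\alpha_jp_j+\sum_{\alpha_j<0}|\alpha_j|m_j,\qquad M>0 .$$

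Then $\ell_{j,S_j}(z)=\alpha_j$. So $\Phi(z)\not\leqq S$ by (7), and $c(z,\cdot)\leqq0$ on $F_S$ by (8). Since $c(q,m_j)>0$ by (6), we may take $M$ so large that $c(z,m_j)\geqq0$ for every $j$.

If $\xi\in D_S$, then $\ell_{j,S_j}(\xi)\geqq0$ for all $j$, and $\xi+\sum_j\ell_{j,S_j}(\xi)m_j\in F_S$ by (7). Therefore

$$c(z,\xi)\leqq-\sum_j\ell_{j,S_j}(\xi)\,c(z,m_j)\leqq0 .$$

This contradicts (4) and proves (9).

*Step 4: splitting into planes.* Let $V_0=\{v\in V:c(\cdot,v)=0\}$ and $U=V/V_0$. By (8) and (9), each $\ell_{i,S_i}$ equals $c(\cdot,v)$ for some $v\in E_S$. Thus $V_0\subset\bigcap_i\ker\ell_{i,S_i}=E_S$, and $V_0$ is the kernel of the surjection $\gamma^S:E_S\to R^k$. It follows that $\dim U=2k$. The form induced by $c$ on $U$ is nondegenerate.

Let $v_i(s)\in U$ be the unique vector with $\ell_{i,s}=c(\cdot,v_i(s))$. It lies in $E_S/V_0$ for *every* $S$ with $S_i=s$. For $i\ne j$, choosing $S_i=s$ and $S_j=t$ gives

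$$c(v_i(s),v_j(t))=0\qquad(s,t\in R).\tag{10}$$

By (8), each $z\in F_T$ satisfies

$$z\equiv\sum_{i=1}^k\gamma_i^T(z)\,v_i(T_i)\pmod{V_0}.\tag{11}$$

Pair (11) with $v_i(s)$ and use (7) and (10). This yields

$$\operatorname{sign}c(v_i(t),v_i(s))=\operatorname{sign}(t-s).\tag{12}$$

So the planes $U_i=\operatorname{span}\{v_i(0),v_i(1)\}$ are nondegenerate and mutually orthogonal for $c$. Since $\dim U=2k$, we have $U=U_1\oplus\dots\oplus U_k$. By (10), every $v_i(s)$ lies in $U_i$.

By (11), the projection of $\Omega$ to $U_i$ is

$$Z_i=\{\gamma v_i(s):\gamma>0,\ s\in R\}.$$

This cone is convex and does not contain $0$. It is open, because by (12) the vectors $v_i(s-1)$ and $v_i(s+1)$ lie on opposite sides of the line through $v_i(s)$. Choose a linear function $g_i$ on $U_i$ that is positive on $Z_i$. Then choose a linear function $f_i$ such that

$$c(u,u')=f_i(u)g_i(u')-g_i(u)f_i(u')\qquad(u,u'\in U_i).$$

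Composing with the projections gives (ii).

By (12), $s\mapsto f_i(v_i(s))/g_i(v_i(s))$ is strictly increasing. Its range $I_i$ is an open interval, since $Z_i$ is open and convex. Its inverse $\varphi_i$ is therefore an increasing homeomorphism, and (11) gives (i). Finally, (9) and (11) give (iii). □

Skew-symmetry can be replaced by the customary requirement that the dual attain the primal value. Call $\Omega$ *relatively open* if every segment in $\Omega$ extends within $\Omega$ beyond both endpoints.

**Proposition 4.3.** Let $(\Phi,\Phi,c)$ be a dual pair with zero gap, with $\Phi$ nonsatiated and $\Omega$ relatively open. Suppose that for each $z$ some $\xi\in\{z\}'$ has $\Phi(\xi)=\Phi(z)$. Then $c$ is skew-symmetric, so Theorem 4.2 applies.

**Proof.** Take $Q=R^k_+$ by Theorem 4.1. The proofs of (3) and (5) did not use skew-symmetry.

We first show that each fiber $F$ is relatively open. Let $z,z'\in F$, and let $z$ lie strictly between $z'$ and $z''\in\Omega$. Suppose that $\Phi_i(z'')>\Phi_i(z)$. Choose $y$ with $\Phi<\Phi(z)$ on $(z,y]$. A point of $(z,y]$ close to $z$ lies between $z'$ and a point of $[z'',y]$ close to $z''$. By (5), its $i$th value is at least $\Phi_i(z)$, a contradiction. An ascending segment excludes $\Phi_i(z'')<\Phi_i(z)$ in the same way. Hence $z''\in F$.

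For $z\in F$, the affine function $c(z,\cdot)$ is nonpositive on $F$ by (3), and by hypothesis it vanishes at some point of $F$. As $F$ is relatively open, it vanishes on all of $F$. In particular $c(z,z)=0$. □

**Example 4.1.** Some condition of this kind is needed. Let $k=1$ and $\Omega=\{(u,v):v\geqq u^2,\ v>0\}$. For $z=(u,v)$ and $\xi=(u',v')$ put

$$c(z,\xi)=v+uu'-2v',\qquad \Phi(z)=\log t,$$

where $t$ is the positive root of $v+tu-2t^2=0$. Then $-2t\leqq u\leqq t$. If the root $t'$ of $\xi$ exceeds $t$, then

$$c(z,\xi)=(u+2t')(u'-t')-(t'-t)(2t+2t'-u)<0,$$

which is (D1). For $s=e^S$, the points $(s,s^2)$ and $(-2s,4s^2)$ have value $S$ and give (D2) and (D3), respectively, with zero gap. The objective is nonsatiated. However, its level lines $v+su=2s^2$ do not belong to one pencil, so it is not a rescaled ratio of affine functions.

For the standard fractional objective, neither linearity nor skew-symmetry of the duality has to be assumed.

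**Theorem 4.4** (*The dual*). Let $k\geqq2$ and $Q=R^k_+$. Let $\tau$ be a bijection of the closed convex cones of $R^{2k}$ such that $K\subset L$ if and only if $\tau K\supset\tau L$. For polytopes $X,Y\subset\Omega_k$ put

$$X'=\Omega_k\cap\tau(\operatorname{cone}X),\qquad Y'=\Omega_k\cap\tau^{-1}(\operatorname{cone}Y).$$

Then (D1)–(D3) hold with $\Phi=\Psi=r$ and $d=0$ if and only if there is $w>0$ such that, for every $K$,

$$\tau K=\Big\{(a',b'):\ \sum_{i=1}^kw_i(a_ib_i'-b_ia_i')\geqq0\ \ \forall(a,b)\in K\Big\}.$$

**Proof.** Sufficiency follows from Theorem 3.1 after multiplying $(a_i',b_i')$ by $w_i$.

For necessity, let $c$ be the form given by Lemma 2.3. Let $z_i(s)$ be the vector with $(a_i,b_i)=(s,1)$ and all other coordinates zero. Put $P_{ij}(s,t)=c(z_i(s),z_j(t))$. This function is affine in each of $s$ and $t$.

As in (3), $c\leqq0$ on $C_S\times D_S$, and hence on its closure. The point $z_i(s)$ lies in the closure of $C_S$ when $s\leqq S_i$, and $z_j(t)$ lies in the closure of $D_S$ when $t\geqq S_j$. So $P_{ii}(s,t)\leqq0$ for $s\leqq t$. For $i\ne j$, the function $P_{ij}$ is nonpositive everywhere and is therefore a constant $\delta_{ij}\leqq0$.

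Fix $i$, $W\in R^k$ and $\varepsilon>0$, and let $\xi=\sum_jz_j(W_j)$. By Lemma 2.1(b), some $z=\sum_jb_jz_j(s_j)\in C_{W+\varepsilon e^i}$ has $c(z,\xi)>0$. Every term with $s_j\leqq W_j$ contributes a nonpositive amount. Hence $W_i<s_i\leqq W_i+\varepsilon$ and

$$P_{ii}(s_i,W_i)+\sum_{j\ne i}\delta_{ij}>0 .\tag{13}$$

Letting $\varepsilon\to0$ gives $P_{ii}(W_i,W_i)+\sum_{j\ne i}\delta_{ij}\geqq0$. All these terms are nonpositive, so all vanish. Since $W$ is arbitrary, $P_{ii}(s,t)=w_i(s-t)$ for a constant $w_i$, and (13) gives $w_i>0$. The vectors $z_i(s)$ span $R^{2k}$, so $c$ has the stated form. □

**Remark 4.1.** (1) Let $f_i\geqq0$ be convex and $g_i>0$ concave, all continuous on a compact convex set $Z$. Support-function terms as in [8] are allowed. Minimizing $(f_i/g_i)_i$ over $Z$ has the same efficient values as (MFP) with $X=\operatorname{conv}\{(f(x),g(x)):x\in Z\}$. With $\lambda=b'$ and $W=r(\xi)$, the constraint of (MFD) reads

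$$\sum_{i=1}^k\lambda_i\big(f_i(x)-W_ig_i(x)\big)\geqq0\qquad(x\in Z).$$

The weights of the parametric dual are thus the denominators of the dual program.

(2) Consider a feasible program that minimizes $((Cx)_i/b_i)_i$ subject to $Ax\geqq Bb$, $x\geqq0$, $b>0$. By Farkas' lemma, its dual amounts to maximizing $((B^Ty)_i/b_i')_i$ subject to $A^Ty\leqq C^Tb'$, $y\geqq0$, $b'>0$. For $k=1$ this is linear programming duality. In general it corresponds to the matrix problems of Gale et al. [11] with a diagonal objective matrix.

(3) Theorem 4.1 excludes the second-order cones of dimension at least three and the positive semidefinite cones of order at least two, even when a bounded gap is allowed. For $k\geqq2$ it also excludes the Pareto problem with $\Phi(z)=z$ on $R^k$. Theorem 3.1 repairs the latter case by giving each objective its own denominator.

(4) The Mond–Weir pairs of [4–9] have nonconvex feasible sets in general and share a parameter. They are not dual pairs in the sense of Definition 2.1, and our theorems do not bear on their validity. We also do not classify dual pairs whose two objectives differ, beyond the restrictions in Theorem 4.1.

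## References

1. Dorn, WS: A symmetric dual theorem for quadratic programs. J Oper Res Soc Jpn. **2**, 93–97 (1960)
2. Dantzig, GB, Eisenberg, E, Cottle, RW: Symmetric dual nonlinear programs. Pacific J Math. **15**, 809–812 (1965)
3. Mond, B, Weir, T: Generalized concavity and duality. In: Schaible, S, Ziemba, WT (eds.) Generalized Concavity in Optimization and Economics. Academic Press, New York (1981)
4. Weir, T, Mond, B: Symmetric and self duality in multiple objective programming. Asia-Pacific J Oper Res. **5**, 124–133 (1988)
5. Suneja, SK, Aggarwal, S, Davar, S: Multiobjective symmetric duality involving cones. Eur J Oper Res. **141**, 471–479 (2002)
6. Chandra, S, Craven, BD, Mond, B: Symmetric dual fractional programming. Z Oper Res. **29**, 59–64 (1985)
7. Yang, XM, Wang, SY, Deng, XT: Symmetric duality for a class of multiobjective fractional programming problems. J Math Anal Appl. **274**, 279–295 (2002)
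8. Ying, G: Higher-order symmetric duality for a class of multiobjective fractional programming problems. J Inequal Appl. **2012**, 142 (2012)
9. Chen, XH: Higher-order symmetric duality in nondifferentiable multiobjective programming problems. J Math Anal Appl. **290**, 423–435 (2004)
10. Chen, J, Liu, L, Lv, Y, Ghosh, D, Yao, JC: Second-order strong optimality and second-order duality for nonsmooth constrained multiobjective fractional programming problems. arXiv:2403.10093 (2024)
11. Gale, D, Kuhn, HW, Tucker, AW: Linear programming and the theory of games. In: Koopmans, TC (ed.) Activity Analysis of Production and Allocation, pp. 317–329. Wiley, New York (1951)
12. Jahn, J: Duality in vector optimization. Math Program. **25**, 343–353 (1983)
13. Heyde, F, Löhne, A: Geometric duality in multiple objective linear programming. SIAM J Optim. **19**, 836–845 (2008)
14. Ararat, Ç, Tekgül, S, Ulus, F: Geometric duality results and approximation algorithms for convex vector optimization problems. arXiv:2108.07053 (2021)
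15. Hamel, AH: A duality theory for set-valued functions I: Fenchel conjugation theory. Set-Valued Var Anal. **17**, 153–182 (2009)
16. Artstein-Avidan, S, Milman, V: The concept of duality in convex analysis, and the characterization of the Legendre transform. Ann Math. **169**, 661–674 (2009)
17. Böröczky, KJ, Schneider, R: A characterization of the duality mapping for convex bodies. Geom Funct Anal. **18**, 657–667 (2008)
18. Schneider, R: The endomorphisms of the lattice of closed convex cones. Beitr Algebra Geom. **49**, 541–547 (2008)
19. Fishburn, PC: Transitive measurable utility. J Econ Theory. **31**, 293–317 (1983)
20. Chew, SH: A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. Econometrica. **51**, 1065–1092 (1983)
21. Benoist, J, Borwein, JM, Popovici, N: A characterization of quasiconvex vector-valued functions. Proc Am Math Soc. **131**, 1109–1113 (2003)
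22. Egudo, RR: Multiobjective fractional duality. Bull Aust Math Soc. **37**, 367–378 (1988)
23. Geoffrion, AM: Proper efficiency and the theory of vector maximization. J Math Anal Appl. **22**, 618–630 (1968)
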